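\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Policy Regret Theorem for LQR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel and Hassibi compared three policies for the Linear Quadratic Regulator
(LQR) with i.i.d.\ noise: the optimal online policy, the best linear state
feedback in hindsight, and the best control sequence in hindsight. Their main
theorem says that the first two have the same long-run cost and computes the
gap to the third. We give a short proof from one completion of squares, the
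strong law of large numbers, and Bessel's inequality. It covers every
stabilizable system and all stabilizing or marginally stabilizing gains, with
no stability margin and no bound on the gain. The printed theorem needs two
corrections. It minimizes over all gains, although its proof treats only
stabilizing ones, and we show that the unrestricted statement is false. Its
formula for the gap also has two transposes interchanged.
\end{abstract}

\section{Introduction}

Consider the linear system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\]
with state $x_t\in\R^n$, control $u_t\in\R^m$ and i.i.d.\ noise $w_t$. Round
$t$ costs $x_t^\top Qx_t+u_t^\top Ru_t$. How much can a controller save over
$T$ rounds if it sees the noise in advance? Goel and Hassibi \cite{GH} address
this question by computing the \emph{policy regret}, or expected difference in
cost, between three policies.
\begin{enumerate}
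\item The \textbf{optimal online} policy minimizes the expected cost using
only past noise.
\item The \textbf{optimal offline linear} policy sees all the noise and then
chooses one gain $L$, playing $u_t=-Lx_t$ in every round.
\item The \textbf{optimal offline} policy sees all the noise and then chooses
each $u_t$ freely.
\end{enumerate}
Their main theorem \cite[Theorem 6]{GH} states that, per round and as
$T\to\infty$, the second policy saves nothing over the first, while the third
saves an explicit constant $\Delta$.

The difficult claim is the one about linear policies. The best gain depends on
the noise and ranges over a noncompact set, so a law of large numbers for each
fixed gain is not enough. The argument in \cite{GH} proves such a law for each
stabilizing gain and then infers convergence of the minima from smoothness.
That inference requires a uniform estimate, which is not supplied.

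\subsection{Contributions of this paper}

Our Theorems \ref{thm:structure}, \ref{thm:offline}, \ref{thm:linear} and
\ref{thm:regret} correspond to the theorems with the same numbers in
\cite{GH}. We use no result from that paper.

First, in Section \ref{sec:offline} we write the cost of every control
sequence as a quadratic function of its deviation from the online feedback.
This identity is known in closely related forms. We use it for all three
policies, and it removes the Schur complement calculation, the covariance
recursion and the Lyapunov equation of \cite{GH}.

Second, in Section \ref{sec:linear} we treat the linear policy. The new step is
Lemma \ref{lem:blind}: a stable filter of order $n$ is asymptotically
uncorrelated with future noise, even when it is chosen in hindsight. We prove
this by removing one pole at a time. The lemma replaces the bounded differences
calculation and McDiarmid's inequality, and it supplies the missing uniformity
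without a covering argument.

Third, we correct the statement. The minimum in \cite[Theorem 4]{GH} is written
over all gains, while its proof considers those with spectral radius
$\rho(A-BL)<1$. We prove the result for $\rho(A-BL)\le1$. Theorem
\ref{thm:counter} shows that it fails if $1$ is replaced by any larger
constant, so the unrestricted statement cannot be proved. Section
\ref{sec:regret} collects the regrets and corrects the printed formula for
$\Delta$.

\section{Related work}

\subsection{Optimal control}

The online problem goes back to Kalman \cite{Kalman}. We state its solution in
the notation of Section \ref{sec:model}, and recover it along the way in
Section \ref{sec:regret}.

\begin{theorem}[Kalman]\label{thm:kalman}
The feedback $u_t=-Kx_t$ minimizes the long-run expected average cost among
online policies, and this cost is $\Tr(PW)$.
\end{theorem}

The offline controller was described in state space form in \cite{GH} and by
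Foster and Simchowitz \cite{FS}, who also express excess cost as a sum of
quadratic advantages. The simplest derivation we know is the completion of
squares of Liu and Seiler \cite{LS}. Section \ref{sec:structure} is a
finite-horizon version of their argument, and we claim no novelty for it. Yu et
al.\ \cite{Yu} and Liu, Lessard and Seiler \cite{LLS} compute the value of a
finite preview of the noise. Their answers are the partial sums of our series
for $\Delta$.

\subsection{Online learning and control}

Regret bounds against linear feedback usually assume a common stability margin
and a bound on the gain \cite{Cohen,Agarwal,FS}. Xu \cite{Xu} dispenses with a
common decay rate, but bounds the $\ell_1$ norm of the disturbance response.
Uniform stability also underlies classical uniform laws of large numbers in
system identification \cite{Ljung}. The set of all stabilizing gains need not
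satisfy any of these conditions, and we know of no earlier complete proof of
Theorem \ref{thm:linear} for that set.

Lemma \ref{lem:blind} has two antecedents. Ghai et al.\ \cite{Ghai}, among
others, use the bounded coefficients of the characteristic polynomial to handle
marginally stable systems. The step that removes one pole is an empirical form
of the classical fact that $1-\lambda z$ is an outer function when
$|\lambda|\le1$ \cite{Beurling}.

\subsection{Competitive analysis}

The unconstrained offline policy is also the benchmark in competitive control
\cite{GW} and regret-optimal control \cite{Sabag}, which seek worst-case
guarantees. As observed in \cite{GH}, the stochastic gap $\Delta$ gives a lower
bound on worst-case regret.

\section{Model and preliminaries}\label{sec:model}

\subsection{Control setting}

The assumptions are those of \cite{GH}. The pair $(A,B)$ is stabilizable,
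$Q\succeq0$ and $R\succ0$. The $w_t$ are i.i.d.\ and bounded, with mean zero
and covariance $W$, which may be singular. Write $|x|_X^2=x^\top Xx$. For a
terminal weight $X\succeq0$, let
\[
J_T^X(u)=\sum_{t=0}^{T-1}\bigl(|x_t|_Q^2+|u_t|_R^2\bigr)+|x_T|_X^2,
\qquad J_T=J_T^0 .
\]
For a gain $L\in\R^{m\times n}$, $J_T^X(L)$ is the cost of $u_t=-Lx_t$.

Put $H_X=R+B^\top XB$, $K_X=H_X^{-1}B^\top XA$ and
$\Ric(X)=Q+A^\top XA-K_X^\top H_XK_X$. Expanding both sides shows that
\begin{equation}\label{eq:square}
|x|_Q^2+|u|_R^2+|Ax+Bu|_X^2=|x|_{\Ric(X)}^2+|u+K_Xx|_{H_X}^2 .
\end{equation}
Hence the least cost of $N$ noiseless rounds from state $x$ is
$|x|^2_{P^{(N)}}$, where $P^{(N)}=\Ric^N(0)$. This cost is nondecreasing in $N$
and is bounded by the total cost of a stabilizing gain. So $P^{(N)}$ increases
to a solution $P$ of $P=\Ric(P)$. Set
\[
H=H_P,\qquad K=K_P,\qquad F=A-BK .
\]
In \cite{GH}, $P$ is taken to be the only positive semidefinite solution and
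$F$ is taken to be stable. We need only the following two facts, which always
hold:
\begin{equation}\label{eq:facts}
P^{(N)}\succeq(1-\epsilon)P\ \text{ for each $\epsilon>0$ and all large $N$},
\qquad\quad \sum_{i\ge0}|PF^i|<\infty .
\end{equation}
The first holds because $P^{(N)}$ vanishes on $\ker P$ and converges to $P$,
which is positive definite on $(\ker P)^\perp$. For the second, apply
\eqref{eq:square} with $X=P$ along $N$ noiseless rounds of $u=-Kx$. This gives
$|x|_P^2\ge|x|_{P^{(N)}}^2+|F^Nx|_P^2$. For a large fixed $N$ we therefore have
$|F^Nx|_P^2\le\frac12|x|_P^2$ for all $x$, so $P^{1/2}F^i$ decays
geometrically.

\subsection{Notation and terminology}

Single bars denote Euclidean and operator norms. A \emph{signal} is a sequence
$y=(y_0,\dots,y_{T-1})$ of scalars or vectors, possibly complex. For signals we
use
\[
\ip{y}{z}=\frac1T\sum_{t=0}^{T-1}y_t^\top\bar z_t,\qquad \|y\|^2=\ip yy .
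\]
Matrices act on signals round by round. The delay
$Dy=(0,y_0,\dots,y_{T-2})$ is a contraction, and its adjoint is
$D^*y=(y_1,\dots,y_{T-1},0)$. We write $w^{[i]}=(D^*)^iw$. Limits are taken as
$T\to\infty$, and dependence on $T$ is often suppressed.

Factor $W=GG^\top$ with $G$ of full column rank. Almost surely $w_t=G\xi_t$,
where the $\xi_t$ are i.i.d.\ and bounded, with mean zero and identity
covariance. For $k\in\mathbb Z$, let $e_{a,k}$ be the scalar signal whose entry
at time $t$ is coordinate $a$ of $\xi_{t+k}$, or $0$ if $t+k\notin[0,T-1]$. For
$k\ge0$, the products $\xi_t\xi_{t+k}^\top$ are i.i.d.\ along each residue class
of $t$ modulo $k+1$. Boundary terms contribute $O(1/T)$, so the strong law of
large numbers gives, almost surely,
\begin{equation}\label{eq:white}
\ip{e_{a,k}}{e_{b,l}}\to\delta_{ab}\,\delta_{kl}\qquad\text{for all }a,b,k,l .
\end{equation}
Thus the shifts of the noise are asymptotically orthonormal. In the proofs of
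Theorems \ref{thm:offline} and \ref{thm:linear} we fix a noise sequence
satisfying \eqref{eq:white} and argue deterministically.

\section{The optimal offline policy}\label{sec:offline}

\subsection{The structure of the optimal offline policy}\label{sec:structure}

Fix $X\succeq0$. Starting from $P_T=X$ and $r_T=0$, define backwards in time
$H_t=H_{P_{t+1}}$, $K_t=K_{P_{t+1}}$ and
\[
P_t=\Ric(P_{t+1}),\qquad g_t=P_{t+1}w_t+r_{t+1},\qquad r_t=(A-BK_t)^\top g_t .
\]
Given any controls $u$, let
\[
d_t=u_t+K_tx_t,\qquad V_t=|x_t|_{P_t}^2+2x_t^\top r_t,\qquad
z_t=Ax_t+Bu_t=(A-BK_t)x_t+Bd_t .
\]
Since $x_{t+1}=z_t+w_t$,
\[
V_{t+1}=|z_t|_{P_{t+1}}^2+2z_t^\top g_t+w_t^\top(2g_t-P_{t+1}w_t).
\]
Add the cost of round $t$, apply \eqref{eq:square}, and substitute
$z_t^\top g_t=x_t^\top r_t+d_t^\top B^\top g_t$:
\[
|x_t|_Q^2+|u_t|_R^2+V_{t+1}
=V_t+|d_t|_{H_t}^2+2d_t^\top B^\top g_t+w_t^\top(2g_t-P_{t+1}w_t).
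\]
As $V_0=0$ and $V_T=|x_T|_X^2$, summing over $t$ yields
\begin{equation}\label{eq:identity}
J_T^X(u)=\sum_{t=0}^{T-1}w_t^\top(2g_t-P_{t+1}w_t)
+\sum_{t=0}^{T-1}\bigl(|d_t|_{H_t}^2+2d_t^\top B^\top g_t\bigr).
\end{equation}
Neither $g$ nor the first sum depends on $u$. Each $d_t$ can be set freely
through $u_t$, so the second sum can be minimized term by term. This proves:

\begin{theorem}\label{thm:structure}
For every noise sequence, the unique minimizer of $J_T^X$ is
\[
u_t=-K_tx_t-H_t^{-1}B^\top(P_{t+1}w_t+r_{t+1}).
\]
\end{theorem}

The vector called $v_t$ in \cite{GH} is $2r_t$.

\subsection{The cost of the optimal offline policy}

When $X=P$, all the matrices above are constant in time, and
\eqref{eq:identity} becomes
\begin{equation}\label{eq:main}
\frac1TJ_T^P(u)=\gamma_T+\ip{d}{Hd}+2\ip{d}{B^\top g},
\end{equation}
where
\[
d=u+Kx,\qquad g=\sum_{i\ge0}(PF^i)^\top w^{[i]},\qquad \gamma_T=\ip{w}{2g-Pw}.
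\]
The next lemma lets us work with this terminal weight throughout.

\begin{lemma}\label{lem:terminal}
Take infima either over all control sequences or over a fixed set of gains. If
$\frac1T\inf J_T^P$ converges, then $\frac1T\inf J_T$ has the same limit.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and take $N$ as in \eqref{eq:facts}. By linearity, the
cost of the last $N$ rounds has the form $|\alpha+\beta|^2$. Here $\alpha$
lists the vectors $(Q^{1/2}x_t,R^{1/2}u_t)$ that the same control values would
produce from $x_{T-N}$ without noise, and $\beta$ is a fixed linear function of
the last $N$ noise vectors. Hence
\[
|\alpha+\beta|^2\ge(1-\epsilon)|\alpha|^2-|\beta|^2/\epsilon
\ge(1-\epsilon)^2|x_{T-N}|_P^2-C,
\]
with $C$ independent of $T$ and $u$. It follows that
$(1-\epsilon)^2J_{T-N}^P(u)-C\le J_T(u)\le J_T^P(u)$. Take infima, divide by
$T$, let $T\to\infty$, and then let $\epsilon\to0$.
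\end{proof}

\begin{theorem}\label{thm:offline}
Almost surely, $\frac1TJ_T(K)\to\Tr(PW)$ and
$\frac1T\min_uJ_T(u)\to\Tr(PW)-\Delta$, where
\[
\Delta=\sum_{i\ge0}\Tr\bigl(WPF^iBH^{-1}B^\top(F^\top)^iP\bigr).
\]
\end{theorem}

\begin{proof}
The gain $K$ has $d=0$, and the minimizer has $d=-H^{-1}B^\top g$. So
\eqref{eq:main} gives
\[
\frac1TJ_T^P(K)=\gamma_T,\qquad
\frac1T\min_uJ_T^P(u)=\gamma_T-\ip{g}{BH^{-1}B^\top g}.
\]
By \eqref{eq:white}, $\ip{w^{[i]}}{Zw^{[j]}}\to\delta_{ij}\Tr(ZW)$ for every
real matrix $Z$. Substitute the series for $g$. The noise is bounded and
$\sum_i|PF^i|<\infty$, so we may take limits term by term. We obtain
$\gamma_T\to\Tr(PW)$ and $\ip{g}{BH^{-1}B^\top g}\to\Delta$. Now apply Lemma
\ref{lem:terminal}.
\end{proof}

When $F$ is stable, as in \cite{GH}, the offline limit is the same for every
terminal weight $X$. Indeed, the minimizer of $J_T^P$ then has bounded states,
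so $\min J_T\le\min J_T^X\le\min J_T^P+O(1)$.

\section{The optimal offline linear policy}\label{sec:linear}

Call a set $\cL$ of gains \emph{admissible} if it contains $K$ and every other
member $L$ satisfies $\rho(A-BL)\le1$. When $F$ is stable, the set of all
stabilizing gains is admissible.

\begin{theorem}\label{thm:linear}
For every admissible $\cL$, almost surely
$\frac1T\inf_{L\in\cL}J_T(L)\to\Tr(PW)$.
\end{theorem}

By \eqref{eq:main}, a policy can beat $K$ only by correlating $d$ with $g$,
which is built from present and future noise. We show that an admissible gain
cannot do so. Call a scalar signal $y$, given for each $T$, \emph{blind} if
$\|y\|=O(1)$ and $\ip{y}{e_{a,k}}\to0$ for every $a$ and every $k\ge0$.

\begin{lemma}\label{lem:blind}
Let $y_t=c^\top x_t$, where $x_{t+1}=Mx_t+w_t$, $x_0=0$ and $\rho(M)\le1$. The
vector $c\in\R^n$ and the matrix $M\in\R^{n\times n}$ may depend arbitrarily on
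$T$ and on the noise. If $\|y\|=O(1)$, then $y$ is blind.
\end{lemma}

\begin{proof}
Let $p(z)=\det(I-zM)=\prod_{i=1}^n(1-\lambda_iz)$, where $|\lambda_i|\le1$.
Each operator $I-\lambda_iD$ has norm at most $2$, so applying any subset of
them to $y$ gives a signal of norm $O(1)$.

\emph{Step 1: $p(D)y$ is blind.} The dynamics read $(I-MD)x=Dw$. Multiplying by
the polynomial matrix $\adj(I-zM)$, evaluated at $z=D$, gives
\[
p(D)y=c^\top\adj(I-MD)\,Dw .
\]
The adjugate has degree at most $n-1$. So $p(D)y$ is a linear combination of
the past shifts $e_{a,-j}$ with $1\le j\le n$. Their Gram matrix tends to the
identity and $\|p(D)y\|=O(1)$, so the coefficients are $O(1)$. By
\eqref{eq:white}, $p(D)y$ is blind.

\emph{Step 2: if $\|h\|=O(1)$, $|\lambda|\le1$ and $(I-\lambda D)h$ is blind,
then $h$ is blind.} Here $\lambda$ may depend on $T$. Fix $a$ and put
$s_k=\ip{h}{e_{a,k}}$ for $k\ge0$. Since $D^*e_{a,k}=e_{a,k+1}$,
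\[
s_k-\lambda s_{k+1}=\ip{(I-\lambda D)h}{e_{a,k}}\to0 .
\]
Thus $|s_k|\le|s_{k+j}|+o(1)$ for each fixed $j\ge0$. For any fixed $N$, the
Gram matrix of $e_{a,k},\dots,e_{a,k+N-1}$ tends to the identity, so Bessel's
inequality gives
\[
N|s_k|^2\le\sum_{j=0}^{N-1}|s_{k+j}|^2+o(1)\le\|h\|^2+o(1).
\]
As $N$ is arbitrary, $s_k\to0$.

Starting from Step 1, apply Step 2 once for each of the $n$ factors of $p(D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For each $T$, choose $L\in\cL$ with $J_T^P(L)\le\inf_{\cL}J_T^P+1$. Its
deviation is $d=(K-L)x$. Put $y=d/\|d\|$, with $y=0$ if $d=0$. Every coordinate
of $y$ is blind by Lemma \ref{lem:blind}, applied with $M=A-BL$ when $d\ne0$
and with $M=0$, $c=0$ otherwise. Therefore
\[
\theta_T:=\ip{y}{B^\top g}=\sum_{i\ge0}\ip{y}{(PF^iB)^\top w^{[i]}}\to0,
\]
because the $i$th term tends to zero and is bounded by a constant times
$|PF^i|$. If $\sigma>0$ is the least eigenvalue of $H$, then
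\[
\ip d{Hd}+2\ip d{B^\top g}\ge\sigma\|d\|^2+2\theta_T\|d\|
\ge-\theta_T^2/\sigma .
\]
By \eqref{eq:main} and $K\in\cL$,
\[
\gamma_T-\frac{\theta_T^2}{\sigma}-\frac1T\le\frac1T\inf_{\cL}J_T^P\le\gamma_T .
\]
Both bounds tend to $\Tr(PW)$, and Lemma \ref{lem:terminal} finishes the proof.
\end{proof}

The restriction on the spectral radius is necessary. The bounded solution of an
unstable scalar recursion is a function of its future inputs, a fact familiar
from rational expectations models \cite{BK}. With hindsight, the gain can be
tuned so that this solution starts at $x_0=0$.

\begin{theorem}\label{thm:counter}
Let $n=m=1$, $A=a>1$, $B=R=1$ and $Q=\eta^2$, with $w_t$ uniform on $[-1,1]$.
If $\eta>0$ is small enough, then with positive probability there is a gain $L$
with $|L|\le\eta$ such that $\frac1TJ_T(L)\le\frac12\Tr(PW)$ for all $T$.
\end{theorem}

\begin{proof}
The equation $P=\eta^2+a^2P/(1+P)$ gives $P>a^2-1$, so $\Tr(PW)>(a^2-1)/3$.
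Choose $\eta<a-1$ so small that $2\eta^2/(a-\eta-1)^2\le(a^2-1)/6$.

The function $f(\mu)=\sum_{s\ge0}w_s\mu^{-s}$ is continuous for $\mu>1$. For
the sequence $w=(1/a,-1,0,0,\dots)$ it equals $1/a-1/\mu$, so
$f(a-\eta)<0<f(a+\eta)$. The tails of the series at these two points are small
uniformly in $w$. The inequalities therefore persist whenever a long enough
initial segment of the noise is close enough to that of this sequence, an event
of positive probability.

On this event $f(\mu)=0$ for some $\mu\in(a-\eta,a+\eta)$. Under the gain
$L=a-\mu$,
\[
x_t=\sum_{s<t}\mu^{t-1-s}w_s=-\sum_{s\ge t}\mu^{t-1-s}w_s ,
\]
so $|x_t|\le1/(\mu-1)$. Every round costs
$(\eta^2+L^2)x_t^2\le2\eta^2/(a-\eta-1)^2\le\frac12\Tr(PW)$.
\end{proof}

Since $a+\eta$ can be arbitrarily close to $1$, the bound $\rho(A-BL)\le1$ in
Theorem \ref{thm:linear} cannot be raised. The failure also occurs in
expectation. The quantity $\frac1T(J_T(K)-\inf_LJ_T(L))$ is nonnegative, and
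its lower limit is at least $\frac12\Tr(PW)$ with positive probability. By
Fatou's lemma, its mean does not tend to zero.

\section{Policy regret bounds}\label{sec:regret}

\begin{theorem}\label{thm:regret}
Let the offline linear policy range over any admissible set of gains. The
following limits hold almost surely and in expectation.
\begin{enumerate}
\item The time-averaged regrets of the optimal online policy and of the optimal
offline linear policy against the optimal offline policy both tend to $\Delta$.
\item The time-averaged regret of the optimal online policy against the optimal
offline linear policy tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u_t=-Kx_t$ as the online policy. The almost sure limits follow from
Theorems \ref{thm:offline} and \ref{thm:linear}. All three average costs lie in
$[0,\gamma_T]$, and $\gamma_T$ is bounded by a deterministic constant, so the
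expectations converge as well.

It remains to confirm that this online policy is optimal, which is Theorem
\ref{thm:kalman}. Apply \eqref{eq:identity} with $X=0$ to any online policy of
finite expected cost. Then $d_t$ is square integrable, since $R\succ0$. It is
also independent of $g_t$, which is a linear function of $w_t,\dots,w_{T-1}$
and has mean zero. Hence
\begin{equation}\label{eq:online}
\frac1T\,\E J_T(u)\ge\frac1T\sum_{N=0}^{T-1}\Tr(P^{(N)}W)\to\Tr(PW),
\end{equation}
and $K$ attains this limit.
\end{proof}

To compare with \cite{GH}, put $S=P-PBH^{-1}B^\top P$, so that $PF=SA$.
Separating the first term of $\Delta$ gives
\[
\Delta=\Tr\bigl(W(P-S)\bigr)
+\sum_{i\ge0}\Tr\bigl(WSA\,F^iBH^{-1}B^\top(F^\top)^iA^\top S\bigr).
\]
The formula printed in \cite{GH} has $F$ and $F^\top$ interchanged. The slip
occurs in the last line of the proof of their Theorem 3, and the order above
agrees with \cite{Yu,LLS}. The order matters. For
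$A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$,
$B=\left(\begin{smallmatrix}1\\0\end{smallmatrix}\right)$, $Q=W=I$ and $R=1$,
we have $P=\operatorname{diag}(1,3/2)$, $F=A/2$ and $\Delta=1/2$, whereas the
printed expression equals $17/32$.

The adversarial lower bound of \cite{GH} also follows. By \eqref{eq:online} and
the limit of the expected offline cost, every online policy has expected regret
at least $\Delta T-o(T)$ against the optimal offline policy. Its worst-case
regret over noise sequences in the support of the distribution is at least as
large.

\end{document}
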